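\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Trace}{Trace}

\begin{document}

\title{A Simple Proof of the Iteration Bound of the Enhanced SDR based
Global Algorithm for Nonconvex Complex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the branch-and-bound algorithm of Lu, Liu, and Zhou for
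complex quadratic programming (CQP) with modulus and argument constraints,
which is built on an enhanced semidefinite relaxation (SDR). Their main
theorem bounds the number of iterations needed to return an
$\epsilon$-optimal solution. We give a short, self-contained proof of that
theorem from two observations: (1) both errors of the relaxation are bounded
by Jensen gaps, so one variance estimate controls them without any
description of the convex hulls involved; (2) branching conserves a weight
that is at least one at every node, so the weight of the root bounds the
number of iterations. The proof covers both discrete and continuous argument
sets, and its bound is never larger than the original one.
\end{abstract}

\section{Introduction}

The subject of this paper is the global solution of the complex quadratic
program
\begin{align*}
\min_{\bx\in\mathbb{C}^n}~&~F(\bx):=\tfrac12\bx^\dagger\bQ\bx
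   +\mathrm{Re}(\bc^\dagger\bx)\\
\mbox{s.t.}~&~|x_i|\in\cB_i,~\arg(x_i)\in\cA_i,~i=1,\ldots,n,\tag{CQP}
\end{align*}
where
\begin{itemize}
\item[-] the data of the objective are a Hermitian matrix $\bQ$, possibly
indefinite, and a vector $\bc\in\mathbb{C}^n$;
\item[-] each modulus set is an interval $\cB_i=[\ell_i,u_i]$ with
$0\le\ell_i\le u_i$; and
\item[-] each argument set $\cA_i\subset\mathbb{R}$ is a nonempty finite set
or a compact interval, and $\arg(x_i)\in\cA_i$ means that
$x_i=|x_i|e^{\ii\theta_i}$ for some $\theta_i\in\cA_i$.
\end{itemize}

Multi-input multi-output (MIMO) detection, unimodular radar code design, and
virtual beamforming all take this form \cite{LLZ}. Branching on arguments
was developed for multicast beamforming in \cite{LuLiu} and for unit-modulus
problems in \cite{LDZF}. Lu, Liu, and Zhou \cite{LLZ} then treated the general
problem (CQP) with a branch-and-bound algorithm called ECSDR-BB. Their main
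result \cite[Theorem 3]{LLZ} states that it returns an $\epsilon$-optimal
solution within an explicit number $K$ of iterations; see \eqref{K} below.
Later work extended the relaxation to constraints on phase differences
\cite{XLDL} and obtained iteration bounds for related beamforming problems
\cite{WWLL}; see also the survey \cite{Survey}.

The only proof of this theorem that we know is the original one. It starts
from inequality descriptions of two convex hulls, derives a separate error
estimate for each, turns these into three termination conditions, and counts
the subdivisions under each condition. Our aim is to prove the same theorem,
for the same algorithm, with fewer steps. Two ideas make this possible.

\begin{itemize}
\item \emph{One Variance Estimate for Both Convex Hulls.} A point in the
convex hull of a curve $\gamma$ is a mean $\E\gamma(T)$. Its distance from
the point $\gamma(\E T)$ of the curve is controlled by the variance of $T$.
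This handles the circle and the parabola together, for intervals of any
length, using only the definition of a convex hull.

\item \emph{One Conserved Weight for the Whole Search Tree.} We give each
node a weight of at least one and show that a branched node weighs exactly as
much as its two children together. The iteration bound is then the weight of
the root.
\end{itemize}

Both tools are classical. Bounding a Jensen gap by a variance goes back to
H\"older \cite{Holder} (see \cite{LiaoBerg} for a modern account), and
bounding a variance by the range is due to Popoviciu \cite{Popoviciu}. The
weight is a variant of the familiar volume argument for branch-and-bound
methods (see, e.g., \cite{BBB,LuLiu}), adapted to sides that are finite or
very short. Our remaining ingredient, Lemma~\ref{lem:gap}, follows the
decomposition in \cite[Lemma 1]{LLZ}, with a shorter matrix estimate.
Everything we use from these sources is proved here.

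Our notation follows \cite{LLZ}. The imaginary unit is $\ii$, and
$\bQ\bullet\bX=\Trace(\bQ\bX)$ for Hermitian matrices. We write $\conv$ for
the convex hull, $\E$ for expectation, $\|\cdot\|_{\mathrm F}$ for the
Frobenius norm, $|\cI|$ for the cardinality of a finite set, and
$\omega(\cI)=\max\cI-\min\cI$ for the width of a compact set. The optimal
value of problem (CQP) is $\nu^*$, and a feasible $\bx$ is
\emph{$\epsilon$-optimal} if $F(\bx)\le\nu^*+\epsilon$. Lastly,
$u_{\max}=\max_i u_i$, and $M_F>0$ is any Lipschitz constant of $F$, in the
Euclidean norm, on the set $\{\bx\mid\max_i|x_i|\le u_{\max}\}$.

\section{The Enhanced SDR for Problem (CQP)}

This section recalls the relaxation of \cite{LLZ} and gives the two estimates
that we need.

\subsection{Relaxation and Rounding}

The polar coordinates $(\theta_1,\ldots,\theta_n,r_1,\ldots,r_n)$ of the
feasible points range over
$\cD^0=\prod_{i=1}^n\cA_i\times\prod_{i=1}^n\cB_i$. A \emph{box} is a product
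$\cD=\prod_{j=1}^{2n}\cI_j\subseteq\cD^0$ whose \emph{sides} $\cI_j$ are
compact intervals or, for $j\le n$, possibly nonempty finite sets. A single
point counts as an interval of width zero. The relaxation over $\cD$ is
\begin{align*}
\min_{\bx,\bX,\br}~&~\tfrac12\bQ\bullet\bX+\mathrm{Re}(\bc^\dagger\bx)
   \tag{ECSDR}\\
\mbox{s.t.}~&~(x_i,r_i)\in
   \conv\{(\rho e^{\ii t},\rho)\mid t\in\cI_i,~\rho\ge0\},\\
&~(X_{ii},r_i)\in\conv\{(t^2,t)\mid t\in\cI_{n+i}\},\\
&~\bX\succeq\bx\bx^\dagger,
\end{align*}
where $i$ runs over $1,\ldots,n$. Its feasible set is compact, and the two
hull constraints imply $|x_i|\le r_i$ and $r_i\in\cI_{n+i}$. Let $L(\cD)$ be
its optimal value. If $\bx$ has polar coordinates in $\cD$, with moduli $\br$,
then $(\bx,\bx\bx^\dagger,\br)$ is feasible, so
\begin{equation}\label{lower}
L(\cD)\le F(\bx).
\end{equation}

Now fix an optimal solution $(\bx,\bX,\br)$ of (ECSDR). Its \emph{rounding}
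$\hat\bx$ is defined by
\begin{equation}\label{round}
\hat x_i=r_ie^{\ii\hat\theta_i},\qquad
\hat\theta_i\in\arg\min_{\theta\in\cA_i}|r_ie^{\ii\theta}-x_i|,
\end{equation}
and is feasible for problem (CQP). This is the operator $\mathrm{Scale}$ of
\cite{LLZ}, since the minimum is attained at an admissible angle closest to
$\arg(x_i)$ on the circle.\footnote{Ties may be broken arbitrarily. All of
our proofs also hold if $\theta$ is restricted to $\cI_i$ in \eqref{round}.}
To each side of $\cD$ we attach a \emph{residual}:
\begin{equation}\label{res}
d_i=|\hat x_i-x_i|,\quad d_{n+i}=X_{ii}-r_i^2,\quad i=1,\ldots,n.
\end{equation}

\subsection{Residuals and Relaxation Gap of (ECSDR)}

Put $C_j=u_{\max}$ for $j\le n$ and $C_j=2$ for $j>n$. These numbers bound
the second derivatives of the curves $t\mapsto r_ie^{\ii t}$ and
$t\mapsto t^2$, respectively. The first lemma, proved in
Appendix~\ref{app:res}, says that a short interval has a small residual.

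\begin{lemma}\label{lem:res}
If $\cI_j$ is an interval, then $d_j\le C_j\,\omega(\cI_j)^2/8$.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:gap}, says that small residuals
give a small gap.

\begin{lemma}\label{lem:gap}
Let $\lambda=\max\{0,-\lambda_{\min}(\bQ)\}$, where $\lambda_{\min}$ is the
smallest eigenvalue, and let
\begin{equation}\label{M}
M=\sqrt n\,M_F+n\lambda\left(u_{\max}+\tfrac12\right).
\end{equation}
Then $F(\hat\bx)-L(\cD)\le M\max_j d_j$.
\end{lemma}

\section{The Global Branch-and-Bound Algorithm}

We now describe the algorithm of \cite{LLZ}, state the main theorem, and
compare our proof with the original one.

\subsection{The ECSDR-BB Algorithm}

The input is an instance of problem (CQP) and a tolerance $\epsilon>0$. The
algorithm keeps a list $\cP$ of boxes, initially $\{\cD^0\}$.

\textbf{Lower and Upper Bounds.} Whenever a box is generated, starting with
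$\cD^0$, its relaxation is solved and the solution is rounded. The best
rounded point so far is denoted by $\bx^*$, and $U^*=F(\bx^*)$.

\textbf{Node Selection and Termination.} Iteration $k=1,2,\ldots$ begins by
selecting a box $\cD\in\cP$ with the least value of $L(\cD)$. If
\begin{equation}\label{stop}
U^*-L(\cD)\le\epsilon,
\end{equation}
or if $\cP$ is empty, the algorithm stops and returns $\bx^*$.

\textbf{Branching Rule.} Otherwise, a side $\cI_j$ of $\cD$ with the largest
residual $d_j$ is cut at $(\min\cI_j+\max\cI_j)/2$.\footnote{In \cite{LLZ}
ties are resolved in favor of an argument side. Any choice is allowed here.}
An interval is cut into its two closed halves. A finite set is cut into the
elements not exceeding this value and the remaining elements. The other sides
are kept, which gives two boxes $\cD_-$ and $\cD_+$. The box $\cD$ leaves
$\cP$. Each child enters $\cP$ if its lower bound is less than the current
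$U^*$, and is discarded otherwise.

\subsection{Global Optimality and Worst-Case Iteration Complexity}

The bound in \cite[Theorem 3]{LLZ} is expressed through the constants
\begin{gather*}
M_1=\sqrt n\,M_F+n^{3/2}u_{\max}\|\bQ\|_{\mathrm F},\quad
M_2=\tfrac12n^{3/2}\|\bQ\|_{\mathrm F},\\
\kappa_1=\sqrt{\frac{8\epsilon}{u_{\max}(M_1+M_2)}},\quad
\kappa_2=\sqrt{\frac{4\epsilon}{M_1+M_2}},
\end{gather*}
with $\kappa_1=+\infty$ if $u_{\max}=0$. It reads
\begin{equation}\label{K}
K=\prod_{i=1}^n\left[\mu(\cA_i)
\max\left\{\left\lceil\frac{2\omega(\cB_i)}{\kappa_2}\right\rceil,1\right\}
\right],
\end{equation}
where $\mu(\cA_i)=|\cA_i|$ for a finite set and
\[
\mu(\cA_i)=\max\left\{\left\lceil
\frac{2\omega(\cA_i)}{\min\{\kappa_1,\pi\}}\right\rceil,1\right\}
\]
for an interval.

We obtain this bound from a weight on boxes. Set
$\sigma_j=\sqrt{C_jM/(2\epsilon)}$ and
\begin{equation}\label{w}
w_j(\cI)=\begin{cases}
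\max\{\sigma_j\omega(\cI),1\},&\text{if $\cI$ is an interval};\\
|\cI|,&\text{if $\cI$ is finite}.
\end{cases}
\end{equation}
The two formulas agree on a single point. The \emph{weight} of a box is
\[
W(\cD)=\prod_{j=1}^{2n}w_j(\cI_j)\ge1.
\]

\begin{theorem}\label{thm:main}
For every instance of problem (CQP) and every $\epsilon>0$, the ECSDR-BB
algorithm stops within $W(\cD^0)$ iterations and returns an
$\epsilon$-optimal solution. Moreover, $W(\cD^0)\le K$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Its central step is that every
branching performed by the algorithm satisfies
\begin{equation}\label{conserve}
W(\cD_-)+W(\cD_+)=W(\cD).
\end{equation}

Theorem~\ref{thm:main} contains \cite[Theorem 3]{LLZ} and has the same order
in $\epsilon$. Its constants are somewhat better. The ceilings and the cap at
$\pi$ disappear, and the factor $n^{3/2}\|\bQ\|_{\mathrm F}$ in $M_1+M_2$
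becomes $n\lambda$, which is zero when $\bQ\succeq\mathbf{0}$.

\subsection{Comparison with the Original Proof}

The savings occur in three places.
\begin{itemize}
\item[1)] The proof in \cite{LLZ} relies on inequality descriptions of the
two hulls, which are stated there without proof. For the circle, it derives a
cosine bound on $|x_i|$ for widths up to $\pi$, uses the fact that rounding is
then radial, and estimates the cosine. The parabola needs a separate
computation (Proposition 3 and Lemma 2 of \cite{LLZ}). The single inequality
\eqref{jensen} replaces all of these steps.

\item[2)] Lemma 1 of \cite{LLZ} passes from the Frobenius norm of
$\bX-\bx\bx^\dagger$ to its largest eigenvalue and then to its trace. Only a
one-sided bound is needed, and $\bQ+\lambda\bI\succeq\mathbf{0}$ gives the
trace directly.

\item[3)] Lemma 2 and Theorem 3 of \cite{LLZ} verify three termination
conditions and then count the pieces of each side separately. Different nodes
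may cut the same side differently, so multiplying these counts requires a
further step, which is left implicit there. Identity \eqref{conserve} counts
the boxes themselves and needs no such step.
\end{itemize}

\section{Conclusions}

We have given a short proof of the theorem of Lu, Liu, and Zhou on the global
optimality and iteration complexity of the ECSDR-BB algorithm. A variance
estimate shows that the algorithm never cuts a short interval. Branching
therefore conserves the weight $W$, and the weight of the root bounds the
number of iterations. The argument requires no explicit form of the convex
hulls and no change to the algorithm.

\appendices

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

Let $T$ be a random variable with finitely many values in the interval
$\cI_j$, and let $m=\E T\in\cI_j$. If $\gamma:\mathbb{R}\to\mathbb{C}$ is
smooth and $|\gamma''|\le C_j$, then Taylor's formula with integral remainder
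gives
\[
|\gamma(T)-\gamma(m)-\gamma'(m)(T-m)|\le\tfrac12C_j(T-m)^2.
\]
The linear term has mean zero, so
\begin{equation}\label{jensen}
|\E\gamma(T)-\gamma(m)|\le\tfrac12C_j\,\E(T-m)^2
\le\tfrac18C_j\,\omega(\cI_j)^2.
\end{equation}
The last step holds because $\E(T-a)^2$ is smallest at $a=m$ and is at most
$\omega(\cI_j)^2/4$ when $a$ is the midpoint of $\cI_j$. It remains to choose
$T$ and $\gamma$.

For $j=n+i$, the hull constraint says that $(X_{ii},r_i)=(\E T^2,\E T)$ for
some such $T$. Thus $d_j=\E\gamma(T)-\gamma(m)$ with $\gamma(t)=t^2$.

For $j=i\le n$, it says that $(x_i,r_i)$ is a finite sum
$\sum_s\rho_s(e^{\ii t_s},1)$ with $\rho_s\ge0$ and $t_s\in\cI_i$. If
$r_i=0$, then $d_i=0$. Otherwise, let $T=t_s$ with probability $\rho_s/r_i$,
so that $x_i=\E\gamma(T)$ with $\gamma(t)=r_ie^{\ii t}$. The angle $m\in\cI_i$
is admissible in \eqref{round}, and hence
$d_i\le|\E\gamma(T)-\gamma(m)|$. \qed

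\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $d=\max_jd_j$ and $\bZ=\bX-\bx\bx^\dagger$. Since
$|x_i|\le r_i=|\hat x_i|\le u_{\max}$, we have
\[
Z_{ii}=d_{n+i}+|\hat x_i|^2-|x_i|^2\le(1+2u_{\max})d.
\]
Both $\bZ$ and $\bQ+\lambda\bI$ are positive semidefinite, so
$-\bQ\bullet\bZ\le\lambda\Trace(\bZ)$. Together with
$\|\hat\bx-\bx\|_2\le\sqrt n\,d$, this gives
\begin{align*}
F(\hat\bx)-L(\cD)&=F(\hat\bx)-F(\bx)-\tfrac12\bQ\bullet\bZ\\
&\le\sqrt n\,M_Fd+\tfrac12\lambda n(1+2u_{\max})d.
\end{align*}
The right-hand side equals $Md$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call a generated box a \emph{leaf} as long as it has not been branched. Every
leaf is either in $\cP$ or discarded. At the start of iteration $k$ there are
exactly $k$ leaves, and they cover $\cD^0$.

\textbf{Iteration bound}: Suppose that $\cD$ is branched along $\cI_j$. Then
\eqref{stop} fails and $d_j$ is the largest residual. Also
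$U^*\le F(\hat\bx)$, because the rounded point $\hat\bx$ of $\cD$ was examined
when $\cD$ was generated. If $\cI_j$ is an interval, Lemmas~\ref{lem:gap}
and~\ref{lem:res} give
\[
\epsilon<F(\hat\bx)-L(\cD)\le\frac{MC_j\,\omega(\cI_j)^2}{8}
=\epsilon\left(\frac{\sigma_j\omega(\cI_j)}{2}\right)^{2}.
\]
Hence $\sigma_j\omega(\cI_j)/2>1$. In particular, $\cI_j$ is not a single
point, and by \eqref{w} each half has weight $w_j(\cI_j)/2$. If $\cI_j$ is not
an interval, it is a finite set with at least two elements. Its two parts are
then nonempty, and their cardinalities add up to $|\cI_j|$. The other sides do
not change, so \eqref{conserve} holds in both cases.

The weights of the leaves therefore always sum to $W(\cD^0)$. Each weight is
at least one, so iteration $k$ can start only if $k\le W(\cD^0)$.

\textbf{$\epsilon$-optimality}: At termination, every leaf $\cD$ satisfies
$U^*\le L(\cD)+\epsilon$. For a leaf in $\cP$, this follows from \eqref{stop}
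and the selection rule. A discarded leaf had $U^*\le L(\cD)$ when it was
discarded, and $U^*$ never increases. Some leaf contains polar coordinates of
an optimal solution, and for that leaf $L(\cD)\le\nu^*$ by \eqref{lower}. Thus
the feasible point $\bx^*$ satisfies $F(\bx^*)=U^*\le\nu^*+\epsilon$.

\textbf{Comparison with $K$}: Since $\lambda\le\|\bQ\|_{\mathrm F}$, we have
$M\le M_1+M_2$. Hence $\sigma_j\le2/\kappa_1\le2/\min\{\kappa_1,\pi\}$ for
$j\le n$, and $\sigma_j\le2/\kappa_2$ for $j>n$. Each factor of $W(\cD^0)$ is
therefore at most the corresponding factor in \eqref{K}. \qed

\end{document}
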